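# ON MARGINAL REGRET BOUNDS OF ADAPTIVE METHODS AGAINST MOVING COMPARATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive method AMX has regret $\tilde O(\sqrt\tau)$ against a fixed comparator, where $\tau$ marks the time after which the gradients decay. We give one algorithm that recovers this guarantee up to a constant factor, extends it to comparators of unknown path length $P$, and replaces the diameter of the domain by the actual distance from the iterates to the comparator. The leading term of our bound is minimax optimal, including its logarithm. Under unknown strong convexity, the same algorithm has regret $O(\tau^{1/3}P^{2/3}+P+\log\tau+\log\log T)$. This replaces $T$ by $\tau$ in the known rate $\tilde O(T^{1/3}P^{2/3})$ and removes the logarithmic factors from that term. The results hold coordinate-wise on every compact convex domain.

## 1 INTRODUCTION

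Adaptive methods such as AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) build the proximal function of mirror descent from past gradients. The paper *On the Marginal Regret Bound Minimization of Adaptive Methods*, cited here as [AMX], chooses this function by minimizing the one-step increase of a regret bound. Its main theorem gives regret $\tilde O(\sqrt\tau)$. The ideal choice in that paper involves the unknown distance to the comparator, so the final bound uses the diameter instead. The comparator must also stay fixed.

These two restrictions have been studied separately.

For a fixed comparator, MetaGrad (van Erven et al., 2021) and the reduction of Cutkosky & Orabona (2018) have bounds in terms of the distances to the comparator. Asgari (2026) and Yang et al. (2026) combine such bounds with a logarithm-free convex rate.

For a moving comparator, the optimal convex rate is $\sqrt{T(1+P)}$ (Zhang et al., 2018). It has versions that depend on coordinate widths (Gokcesu & Kozat, 2019) or on the comparator's norm (Jacobsen & Cutkosky, 2022). For strongly convex losses on a box, Baby & Wang (2022) obtain $\tilde O(d^{1/3}T^{1/3}P^{2/3}+d)$. Recent exp-concave bounds also carry logarithmic factors (Li et al., 2026). For the square loss, non-constructive bounds of this type go back to Rakhlin & Sridharan (2014).

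We remove both restrictions together. Our contributions are as follows.

- We design a Lipschitz proximal function with a moving center. The approach of the center to the comparator pays for the marginal increase of the regret bound.
- We build from it an algorithm, AdaTrack, whose inputs are the domain and the regularizer. On a coordinate of width $D$, the leading term of its regret is
$$\|g_{1:T}\|_2\sqrt{\rho^2\log(eD/\rho)+\rho P},$$
where $\rho$ is the gradient-weighted root mean square distance to the comparator. We prove a matching lower bound.
- Under strong convexity we obtain the leading term $\tau^{1/3}P^{2/3}$ and show that it is optimal. To our knowledge, the absence of logarithmic factors is new for general strongly convex losses even when $\tau=T$.

## 2 BACKGROUND

**Notation:** Logarithms are natural. The symbol $\lesssim$ hides absolute constants, and $B_\psi(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)$.

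**Online Learning Framework.** The domain $\mathcal X\subseteq I_1\times\dots\times I_d$ is compact and convex, and $I_i$ is a closed interval of length $D_i\in(0,D_\infty]$. The regularizer $\phi:\mathcal X\to\mathbb R$ is convex and lower semicontinuous. In round $t$ the learner plays $x_t\in\mathcal X$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. For comparators $u_1,\dots,u_T\in\mathcal X$, let
$$R(T)=\sum_{t=1}^T\big[f_t(x_t)+\phi(x_t)-f_t(u_t)-\phi(u_t)\big].$$
Constant sequences give the regret of [AMX]. If $\nu_t$ satisfies $\phi(x)\ge\phi(x_t)+\langle\nu_t,x-x_t\rangle$ on $\mathcal X$, then
$$R(T)\le\sum_{i=1}^d\tilde R^{(i)}(T),\qquad \tilde R^{(i)}(T):=\sum_{t=1}^T(g_{t,i}+\nu_{t,i})(x_{t,i}-u_{t,i}).\tag{1}$$

For each coordinate define
$$G_i=\max_t|g_{t,i}|,\qquad V_i=\sum_tg_{t,i}^2,\qquad W_i=\sum_tg_{t,i}^2(x_{t,i}-u_{t,i})^2,$$
$$P_i=\sum_{t<T}|u_{t+1,i}-u_{t,i}|,\qquad n_i(\rho)=\log\frac{eD_i}{\rho}+\frac{P_i}{\rho}.$$
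Let $\tau_i\le T$ be any time at which $\sqrt t\,|g_{t,i}|$ attains its maximum $M_i$. The time used in [AMX] is the last such one. Then
$$|g_{t,i}|\le G_i\min\{1,\sqrt{\tau_i/t}\},\qquad V_i\le G_i^2\tau_i\log(eT/\tau_i).\tag{2}$$

**The Bound of AMX.** Theorem 4.1 of [AMX], with step parameter $\alpha$, bounds the regret against a fixed comparator by
$$\sum_{i=1}^d\left[\frac{D_\infty^2M_i}{\alpha}+\frac\alpha2\Big(\sqrt{1+\log\tau_i}\,\|g_{1:\tau_i,i}\|_2+M_i\log\frac T{\tau_i}\Big)\right].\tag{3}$$
The inner parenthesis is at least $\sum_t|g_{t,i}|/\sqrt t\ge V_i/M_i$. Hence (3) is at least AdaGrad's bound $\sqrt2D_\infty\sum_i\sqrt{V_i}$ for every $\alpha$. Here and below, bounds are compared on the same gradient sequence.

**Mirror Descent Setup.** Fix one interval $I$ of length $D$. In each round, a scalar learner sees a *hint* $\nu_t$, plays $y_t\in I$, and then sees a gradient $b_t$. The hint will carry the effect of $\phi$ and of the constraints that couple the coordinates.

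Let $\psi_t$ be differentiable and strictly convex, with $\min_I\psi_1=0$, and put $\psi_t^*(s)=\max_{y\in I}\{sy-\psi_t(y)\}$. Starting from $s_0=0$, set
$$y_t(\nu)=\operatorname*{argmin}_{y\in I}\{(\nu-s_{t-1})y+\psi_t(y)\},\qquad y_t=y_t(\nu_t),\qquad s_t=\psi_t'(y_t)-b_t.\tag{4}$$
This is a form of the centered mirror descent of Jacobsen & Cutkosky (2022). For the hint, we charge the learner
$$m_t(\nu)=\psi_t^*(s_{t-1})-\psi_t^*(s_{t-1}-\nu).$$
This function is concave and continuously differentiable, with $m_t(0)=0$ and $m_t'(\nu)=y_t(\nu)$. The following bound is a standard telescoping argument, given in Appendix A.1.

**Theorem 2.1** *For $u_1,\dots,u_T\in I$ with path length $P$,*
$$\mathcal E:=\sum_{t=1}^T\big[m_t(\nu_t)-\nu_tu_t+b_t(y_t-u_t)\big]\le\psi_{T+1}(u_T)+P\max_t|s_t|+\sum_{t=1}^T\Delta_t,$$
*where the marginal increment is*
$$\Delta_t=\max_{y\in I}\big\{b_t(y_t-y)-B_{\psi_t}(y,y_t)+\psi_t(y)-\psi_{t+1}(y)\big\}.$$

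## 3 THE MOTIVATION - A PROXIMAL FUNCTION THAT TRACKS

In Theorem 2.1, the slope of $\psi_t$ sets the price of comparator movement, and its curvature controls $\Delta_t$. A function of bounded slope has limited total curvature. We therefore concentrate the curvature near a center $c_t$ and move that center toward the iterates.

Cutkosky & Orabona (2018) also use a moving center, namely a running average. Ours moves at a speed proportional to the *square* of its distance from the iterate. This keeps the cost of a comparator jump linear in the size of the jump.

Fix $h\ge a\ge a_1\ge a_2\ge\dots>0$, and put
$$h_t=\min\Big\{h,\Big(a^2+\sum_{l<t}b_l^2\Big)^{1/2}\Big\},\qquad\eta_t=\frac1{a_tD},\qquad r_t=\frac1{\eta_th_t}.$$
Let $c_1$ be the midpoint of $I$, write $z_t=|y_t-c_t|$, and define
$$\psi_t(y)=\int_0^{|y-c_t|}\frac{h_tz}{z+r_t}\,dz,\qquad c_{t+1}=c_t+\omega_t(y_t-c_t),\qquad\omega_t=\frac{\eta_tb_t^2z_t}{h_{t+1}}.\tag{5}$$
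We call the learner (4)–(5) a *tracker*.

**Proposition 3.1** *If $|b_t|\le a_t/4$ for all $t\le T$, then for arbitrary hints*
$$\mathcal E\le13\sum_t\eta_tb_t^2(y_t-u_t)^2+\frac{8D}{h^2}\sum_ta_tb_t^2+6hP+17aD\log\frac{eh}a.$$

**Proof.** We have $0\le\omega_t\le1/16$, so the centers stay in $I$. Also $|s_t|\le2h$.

*The marginal increment.* Put $A=r_t+z_t$ and $\epsilon=\eta_t|b_t|A$. Then $\epsilon\le|b_t|/h_t+|b_t|/a_t\le1/2$. Since $\psi_t''(y)=\eta_t^{-1}(r_t+|y-c_t|)^{-2}$, Taylor's formula gives
$$B_{\psi_t}(y,y_t)\ge\frac{q-\log(1+q)}{\eta_t},\qquad q=\frac{|y-y_t|}A.$$
Maximizing over $q\ge0$ yields
$$b_t(y_t-y)-B_{\psi_t}(y,y_t)\le\frac{-\epsilon-\log(1-\epsilon)}{\eta_t}\le\frac{\epsilon^2}{\eta_t}.$$
The integrand in (5) is nondecreasing in $t$ and is at most $h_t$. Hence $\psi_t-\psi_{t+1}\le h_{t+1}|c_{t+1}-c_t|=\eta_tb_t^2z_t^2$. Together these give
$$\Delta_t\le\eta_tb_t^2\big[(r_t+z_t)^2+z_t^2\big].\tag{6}$$

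*The progress of the center.* Put $\delta_t=|y_t-u_t|$, $u_{T+1}=u_T$ and $L_t=h_t|c_t-u_t|$. Convexity and $|c_t-u_t|\ge z_t-\delta_t$ give
$$|c_{t+1}-u_t|\le|c_t-u_t|+\omega_t(2\delta_t-z_t).$$
Moreover, $h_{t+1}-h_t\le b_t^2/(2h_t)=\eta_tb_t^2r_t/2$ and $|c_t-u_t|\le z_t+\delta_t$. Thus
$$L_{t+1}-L_t\le h|u_{t+1}-u_t|+\eta_tb_t^2\Big[\frac{r_t(z_t+\delta_t)}2+2z_t\delta_t-z_t^2\Big].\tag{7}$$

*Summation.* Add four times (7) to (6). With subscripts dropped, the coefficient of $\eta_tb_t^2$ is
$$-2z^2+4z(r+2\delta)+r^2+2r\delta\le3r^2+10r\delta+8\delta^2\le8r^2+13\delta^2.$$
Since $\psi_{T+1}(u_T)\le L_{T+1}$ and $L_1\le aD$, Theorem 2.1 gives
$$\mathcal E\le4aD+6hP+13\sum_t\eta_tb_t^2\delta_t^2+8D\sum_t\frac{a_tb_t^2}{h_t^2}.$$
In the last sum, the rounds with $h_t=h$ give the second term of the proposition. The other rounds form an initial segment. On it $b_t^2/h_t^2\le1/16$, so over that segment
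$$\sum\frac{b_t^2}{h_t^2}\le\frac{17}{16}\sum\log\Big(1+\frac{b_t^2}{h_t^2}\Big)\le\frac{17}{16}\log\frac{17h^2}{16a^2}.$$
Using $a_t\le a$ completes the proof. ∎

## 4 A NEW ADAPTIVE ALGORITHM - ADATRACK

The best parameters of a tracker depend on the comparator, so we aggregate trackers on each coordinate. We suppress the coordinate index when possible, and write $G_{<t},V_{<t}$ for $G,V$ computed before round $t$.

A *copy* is a tracker indexed by $j=(\beta,\rho,\theta)$, where
$$\beta\in2^{\mathbb Z},\qquad\rho\in\{D,D/2,D/4,\dots\},\qquad\theta\in\{1,2,4,\dots\}\cup\{\infty\}.$$
The index $\theta$ is a guess for $\tau$. The parameters of the copy are
$$e_t=\min\{1,\sqrt{\theta/t}\},\quad a=128\beta,\quad a_t=ae_t,\quad h=\frac{aD}\rho,\quad\gamma_j=\frac1{2\beta D}.$$
Its tracker starts in the round of its creation. Its initial weight is $p_j=\pi_\theta\beta\rho/D$, where $\pi_\infty=1/4$ and $\pi_\theta=1/(8\theta)$ otherwise. For a given $\beta$, these weights sum to $\beta$.

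---

**Algorithm 1** AdaTrack

**For** $t=1,2,\dots$:

1. On each coordinate, create all copies with $G_{<t}\le\beta<2\sqrt{V_{<t}}$ that were not created before.
2. On each coordinate, let $m_j$ be the current charge function of copy $j$. Define $m(\nu)$ by
$$\sum_jp_je^{\gamma_j(m(\nu)-m_j(\nu))}=\sum_jp_j.\tag{8}$$
3. Play $x_t$, where $(x_t,\nu_t)$ is a saddle point of
$$\min_{x\in\mathcal X}\max_{\nu}\Big\{\phi(x)+\sum_i\big[m^{(i)}(\nu_i)-\nu_ix_i\big]\Big\}.\tag{9}$$
On a coordinate without copies, fix $\nu_i=0$ and $m^{(i)}=0$.
4. Observe $g_t$. On each coordinate:
   - Let $\hat g_t$ be $g_t$ clipped to $[-G_{<t},G_{<t}]$.
   - Let $y_j$ be the response of copy $j$ to the hint $\nu_t$, and put $\xi_j=\gamma_j\hat g_t(x_t-y_j)$.
   - Multiply $p_j$ by $\exp\{\gamma_j(m(\nu_t)-m_j(\nu_t))+\xi_j-\xi_j^2\}$.
   - Delete the copies with $|g_t|>\beta e_t$.
   - Update the others with the gradient $b_t=\hat g_t+2(\gamma_j/e_t)\hat g_t^2(y_j-x_t)$.

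---

Step 3 minimizes $\phi$ plus a separable convex proximal function. If $\mathcal X=\prod_iI_i$ and $\phi=0$, one can take $\nu_t=0$, and $x_t$ is a weighted average of the copies' responses.

Several ingredients are borrowed. The weights, the quadratic surrogate, and the creation and deletion of copies follow MetaGrad (van Erven et al., 2021). The clipping is due to Cutkosky (2019). Zhang et al. (2025) also handle composite losses through optimistic aggregation. The envelope $e_t$ comes from [AMX].

**Proposition 4.1** *Algorithm 1 is well defined, satisfies (1), and has $O(\log^3(2t))$ distinct tracker states per coordinate in round $t$. Suppose that copy $(\beta,\rho,\theta)$ is created in round $t_0$, takes part in rounds $t_0,\dots,t_1$, and has $|\hat g_t|\le\beta e_t$ in these rounds. Then, with sums over these rounds,*
$$\sum(\hat g_t+\nu_t)(x_t-u_t)\le\sum\frac{\hat g_t^2(x_t-u_t)^2}{2\beta De_t}+\frac{\rho^2\sum e_t\hat g_t^2}{4\beta D}+2176\,\beta D\,n(\rho)+2\beta D\log\frac{4D\sqrt{V_{<t_1}}}{\pi_\theta\beta\rho}.\tag{10}$$

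Choosing the copies in hindsight gives our main result. Coordinates with $G_i=0$ have $\tilde R^{(i)}(T)=0$ and are omitted from now on.

**Theorem 4.1** *Let $C=2\cdot10^4$. Algorithm 1 satisfies the following two bounds simultaneously for every $T$, every sequence $u_1,\dots,u_T\in\mathcal X$, every coordinate $i$, every $0<\rho\le D_i$ and every $0<\lambda\le1/(D_iG_i)$:*
$$\tilde R^{(i)}(T)\le\lambda(W_i+\rho^2V_i)+\frac C\lambda\,n_i(\rho),\tag{11}$$
$$\tilde R^{(i)}(T)\le\lambda G_i\Big(\sum_t|g_{t,i}|(x_{t,i}-u_{t,i})^2+2\rho^2G_i\tau_i\Big)+\frac C\lambda\Big(n_i(\rho)+\log(\tau_i\log eT)\Big).\tag{12}$$

The proofs are in Appendix A. Optimizing (11) over $\lambda$ gives the bound announced in the introduction.

**Corollary 4.1** *For any $\rho_i\in(0,D_i]$ with $W_i\le\rho_i^2V_i$,*
$$R(T)\lesssim\sum_i\Big[\rho_i\sqrt{V_i\,n_i(\rho_i)}+D_iG_i\,n_i(\rho_i)\Big].\tag{13}$$

The choice $\rho_i=D_i$ is always allowed. For a fixed comparator it gives
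$$R(T)\lesssim\sum_iD_i\sqrt{V_i}\le\sum_iD_iG_i\sqrt{\tau_i\log(eT/\tau_i)}.$$
This special case is AdaGrad's rate, and it implies (3) up to a constant for every $\alpha$.

For moving comparators, Gokcesu & Kozat (2019) obtain $O(\sum_i\sqrt{D_i(D_i+P_i)V_i})$. The leading term of (13) is at most of that order, and the ratio tends to zero with $\max_i\rho_i/D_i$.

Bound (12) turns this dependence on distance into a faster rate whenever there is curvature, whether it comes from $f_t$ or from $\phi$.

**Corollary 4.2** *Suppose that $f_t(x)+\phi(x)-\frac12\sum_i\mu_ix_i^2$ is convex on $\mathcal X$ for every $t$, where the $\mu_i>0$ are unknown. With $\bar\mu_i=\min\{\mu_i/2,G_i/D_i\}$,*
$$R(T)\lesssim\sum_i\left[\Big(\frac{G_i^4P_i^2\tau_i}{\bar\mu_i}\Big)^{1/3}+\frac{G_i^2}{\bar\mu_i}\Big(\frac{P_i}{D_i}+\log(e\tau_i\log eT)\Big)\right].$$

Put $P=\sum_iP_i$, and regard the widths, the curvatures and a bound on the gradients as constants. Since $\tau_i\le T$ and $P_i\le D_iT$, Hölder's inequality gives
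$$R(T)=O\big(d^{1/3}T^{1/3}P^{2/3}+d\log eT\big).$$
So even without gradient decay, we remove the logarithms from the leading term of Baby & Wang (2022), and the domain need not be a box. Appendix B gives a dimension-free Euclidean version.

**Example.** Let $\mathcal X=[-1,1]$, $\phi(x)=x^2/2$ and $f_t(x)=g_tx$, where $|g_t|=\min\{1,\sqrt{\tau/t}\}$. The bounds have the following orders.

| Bound | Fixed comparator | Path length $1\le P\le\tau$ |
|---|---|---|
| AMX, formula (3) | $\sqrt\tau\,(\sqrt{\log e\tau}+\log(T/\tau))$ | not covered |
| AdaGrad; Gokcesu & Kozat | $\sqrt{\tau\log(eT/\tau)}$ | $\sqrt{P\tau\log(eT/\tau)}$ |
| Baby & Wang | $\operatorname{polylog}T$ | $T^{1/3}P^{2/3}\operatorname{polylog}T$ |
| AdaTrack | $\log(e\tau\log eT)$ | $\tau^{1/3}P^{2/3}+\log\log eT$ |

The leading terms of both corollaries are optimal.

**Theorem 4.2** *Fix any deterministic algorithm.*

*(a) Let $\mathcal X=\prod_iI_i$ and $\phi=0$. Fix $G>0$, $\bar V_i>0$, $\bar P_i\ge0$ and $\rho_i\in(0,D_i]$. There are a horizon, linear losses and comparators with $G_i\le G$, $V_i\le\bar V_i$, $W_i\le\rho_i^2\bar V_i$ and $P_i\le\bar P_i$, such that*
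$$R(T)\ge\frac1{17}\sum_i\rho_i\sqrt{\bar V_i\Big(\log\frac{eD_i}{\rho_i}+\frac{\bar P_i}{\rho_i}\Big)}.$$

*(b) Let $\mathcal X=[-1,1]$ and $\phi(x)=x^2/2$. Fix integers $\tau\le T$ and $2/\sqrt\tau\le P\le\tau$. There are linear losses with $|g_t|=\mathbf 1\{t\le\tau\}$ and comparators of path length at most $P$ such that $R(T)\ge\tau^{1/3}P^{2/3}/20$.*

Bound (11) is monotone in $W_i$, $V_i$ and $P_i$. It therefore matches (a) up to an absolute constant whenever $G$ is small enough that the second term of (13) is dominated by the first.

## 5 CONCLUSION

A Lipschitz proximal function with a moving center extends the guarantee of AMX to moving comparators. Its leading term has optimal dependence on their path length and on their distance from the iterates. Under strong convexity, the horizon enters only through an additive $\log\log T$.

We have not shown that this term, or the second term of (13), is necessary. Our constants are large, and we make no claim about empirical performance.

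## A PROOFS OF RESULTS IN THE MAIN TEXT

### A.1 PROOF OF THEOREM 2.1

Optimality in (4) gives $(s_{t-1}-\nu_t)(y_t-u_t)\ge\psi_t'(y_t)(y_t-u_t)$. By the definition of $m_t$,
$$m_t(\nu_t)-\nu_tu_t=\psi_t^*(s_{t-1})-s_{t-1}u_t-(s_{t-1}-\nu_t)(y_t-u_t)+\psi_t(y_t).$$
Expanding the Bregman divergence shows that $\Delta_t=\psi_{t+1}^*(s_t)-s_ty_t+\psi_t(y_t)$. Hence the $t$-th summand of $\mathcal E$ is at most
$$\psi_t^*(s_{t-1})-\psi_{t+1}^*(s_t)+(s_t-s_{t-1})u_t+\Delta_t.$$
Sum over $t$, and use $\psi_1^*(0)=0$ together with
$$\sum_t(s_t-s_{t-1})u_t=s_Tu_T-\sum_{t<T}s_t(u_{t+1}-u_t),\qquad s_Tu_T-\psi_{T+1}^*(s_T)\le\psi_{T+1}(u_T).\qquad∎$$

### A.2 PROOF OF PROPOSITION 4.1

**Number of states.** Every copy present in round $t$ has $G_{<t}\le\beta<2\sqrt t\,G_{<t}$. All values $\theta\ge t$ have so far behaved like $\theta=\infty$. If $(D/\rho)^2\ge t$, the cap $h$ has had no effect. So each of the three indices has $O(\log 2t)$ distinguishable values. Indistinguishable copies have received the same weight multipliers, so (8) reduces to a finite sum.

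**The function $m$.** The left side of (8) is continuously differentiable and jointly convex in $(\nu,m)$. In $m$ it increases from $0$ to $\infty$, with positive derivative. Thus $m(\nu)$ is well defined and continuously differentiable, with $m(0)=0$. It is concave because its hypograph is a sublevel set of a convex function. Implicit differentiation gives
$$m'(\nu)=\frac{\sum_j\tilde p_j\gamma_jy_j(\nu)}{\sum_j\tilde p_j\gamma_j},\qquad\tilde p_j=p_je^{\gamma_j(m(\nu)-m_j(\nu))}.\tag{14}$$

**The saddle point.** The proximal functions are Lipschitz. So for large positive $\nu$, all responses $y_j(\nu)$ equal the left endpoint of $I$. For large negative $\nu$, they all equal the right endpoint. By (14), the maximum in (9) is attained in a fixed compact cube for all $x\in\mathcal X$.

On a product of compact convex sets, a function that is convex and lower semicontinuous in one argument, and concave and continuous in the other, has a saddle point (Sion, 1958). Hence (9) has one.

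Minimality in $x$ is the subgradient condition required for (1). On each coordinate with copies, maximality in $\nu$ gives $x_t=m'(\nu_t)$. By concavity,
$$\nu_tx_t\le m(\nu_t).\tag{15}$$

**The weights.** We have $|\xi_j|\le1/2$, so $e^{\xi_j-\xi_j^2}\le1+\xi_j$. By (14), $\sum_j\tilde p_j\xi_j=0$. Together with (8), this shows that step 4 does not increase the total weight.

The weight created up to round $t_1$ is at most $4\sqrt{V_{<t_1}}$. Compare the final and initial weights of the given copy. Writing $y_t,m_{j,t}$ for its responses and charges, $\gamma=\gamma_j$, and $\bar m_t$ for the value $m(\nu_t)$ in round $t$, we get
$$\sum\big[\bar m_t-m_{j,t}+\hat g_t(x_t-y_t)\big]\le\gamma\sum\hat g_t^2(x_t-y_t)^2+\frac1\gamma\log\frac{4D\sqrt{V_{<t_1}}}{\pi_\theta\beta\rho}.\tag{16}$$

**The tracker.** The assumption $|\hat g_t|\le\beta e_t$ gives $|b_t|\le2|\hat g_t|\le a_t/4$. So Proposition 3.1 applies. If the copy is deleted in round $t_1$, we perform its last update only in the analysis. We have $13\eta_tb_t^2\le(\gamma/e_t)\hat g_t^2$ and
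$$(b_t-\hat g_t)(y_t-u_t)=\frac\gamma{e_t}\hat g_t^2\big[(y_t-x_t)^2+(y_t-u_t)^2-(x_t-u_t)^2\big].$$
Substituting $a=128\beta$ and $h=aD/\rho$ yields
$$\sum\big[m_{j,t}-\nu_tu_t+\hat g_t(y_t-u_t)\big]\le\sum\frac\gamma{e_t}\hat g_t^2\big[(x_t-u_t)^2-(x_t-y_t)^2\big]+\frac{\rho^2\sum e_t\hat g_t^2}{4\beta D}+2176\,\beta Dn(\rho).$$
Add (16), and use (15) and $e_t\le1$, to obtain (10). ∎

### A.3 PROOF OF THEOREM 4.1

Fix a coordinate, a power of two $\beta\ge G$, and $\rho\in\{D,D/2,\dots\}$.

**Copies with $\theta=\infty$.** In (10) we have $\sum\hat g_t^2\le2V_{<t_1}$. Since $\log y\le y^2/4$ for $y>0$,
$$\log\frac{16D\sqrt{V_{<t_1}}}{\beta\rho}\le\log16+2\log\frac D\rho+\frac{\rho^2V_{<t_1}}{4\beta^2D^2}.$$
Thus, for any copy with $\theta=\infty$, whether or not its first index exceeds $G$, the right side of (10) is at most
$$\frac{\frac12\sum\hat g_t^2(x_t-u_t)^2+\rho^2V_{<t_1}}{\beta D}+2190\,\beta Dn(\rho).\tag{17}$$

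**Clipping.** The differences $|g_t-\hat g_t|$ sum to $G$. So replacing $g_t$ by $\hat g_t$ in $\tilde R$ costs at most $DG\le\beta D$. Rounds with $V_{<t}=0$ then contribute nothing, since $\hat g_t=\nu_t=0$.

**Early rounds.** In each other round, let $\beta_t$ be the power of two in $[\sqrt{V_{<t}},2\sqrt{V_{<t}})$. The rounds with $\beta_t=\beta'$, if there are any, form an interval. The copy $(\beta',D,\infty)$ is created at its start and is present throughout, because $G_{<t}\le\beta'$ there.

By (17) and $V_{<t_1}\le\beta'^2$, this interval contributes at most $2192\,\beta'Dn(D)$. Summing over $\beta'<\beta$, the rounds with $\beta_t<\beta$ contribute at most $2192\,\beta Dn(\rho)$.

**Remaining rounds.** If any rounds remain, the copies with first index $\beta$ are created in the first of them. The copy $(\beta,\rho,\infty)$ survives to round $T$. By (17), these rounds contribute at most
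$$\frac{W+\rho^2V}{\beta D}+2190\,\beta Dn(\rho).\tag{18}$$

Alternatively, let $\theta$ be the power of two in $[\tau,2\tau)$. By (2), $|g_t|\le Ge_t$, so the copy $(\beta,\rho,\theta)$ also survives. For this copy,
$$\frac{\hat g_t^2}{e_t}\le G|g_t|,\qquad\sum e_t\hat g_t^2\le G^2\sum_{t\ge1}e_t^3\le6G^2\tau,\qquad\frac{\sqrt V}{\pi_\theta\beta}\le16\tau\sqrt{\tau\log eT}.$$
By (10), the same rounds contribute at most
$$\frac{G\sum_t|g_t|(x_t-u_t)^2+2\rho^2G^2\tau}{\beta D}+2190\,\beta Dn(\rho)+3\beta D\log(\tau\log eT).\tag{19}$$

**Rounding.** After adding the clipping cost and the early rounds to (18) or (19), the coefficient of $\beta Dn(\rho)$ is below $4400$.

Given $\lambda$, take the power of two $\beta\in[1/(\lambda D),2/(\lambda D))$, which is at least $G$. Round a general $\rho$ down to the grid, which at most doubles $n(\rho)$. Since $4\cdot4400<C$, both bounds follow. ∎

### A.4 PROOFS OF COROLLARIES 4.1 AND 4.2

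For Corollary 4.1, take $\lambda=\min\{\sqrt{n(\rho)/(\rho^2V)},\,1/(DG)\}$ in (11) on each coordinate, and apply (1).

For Corollary 4.2, note that $g_t+\nu_t$ is a subgradient of $f_t+\phi$ on $\mathcal X$. Strong convexity therefore lets us subtract $\frac{\mu_i}2\sum_t(x_{t,i}-u_{t,i})^2$ from the $i$-th term of (1). With $\lambda=\bar\mu/G^2$, this cancels the distance term in (12). What remains on that coordinate is at most
$$2\bar\mu\rho^2\tau+\frac{CG^2}{\bar\mu}\Big(\log\frac{eD}\rho+\frac P\rho+\log(\tau\log eT)\Big).$$
Choose
$$\rho=\min\Big\{D,\ \max\Big\{\frac D{\sqrt\tau},\Big(\frac{G^2P}{\bar\mu^2\tau}\Big)^{1/3}\Big\}\Big\},$$
and use $\bar\mu D^2\le G^2/\bar\mu$. ∎

### A.5 PROOF OF THEOREM 4.2

Both parts use the classical random-sign method. If $S$ is a weighted sum of independent uniform signs, then $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality then gives $\mathbb E|S|\ge\sqrt{\mathbb ES^2/3}$.

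**(a)** We treat the coordinates one after another. Outside its own stretch of rounds, a coordinate has zero gradients and a constant comparator. So it suffices to consider $d=1$. Put $\bar n=\log(eD/\rho)+\bar P/\rho$.

The game has $K$ phases. Phase $k$ has an interval $J_k$ of length $d_k\ge\rho$ and a budget $v_k=\rho^2\bar V/(2Kd_k^2)$. Fix an odd $N$ with $\bar V/N\le G^2$. There are two kinds of rounds.

- In an *inside* round, $x_t\in J_k$. The gradient is $\pm\sqrt{v_k/N}$, with a fresh random sign.
- In an *outside* round, the gradient is $+\varepsilon$ if $x_t$ lies to the right of $J_k$, and $-\varepsilon$ if it lies to the left.

The phase ends after $N$ inside rounds. Let $S_k$ be the sum of their gradients. The *favored half* of $J_k$ is the left half if $S_k>0$, and the right half otherwise. We use whichever of the following schemes has more phases.

- *Nested scheme.* Take $K=\lfloor\log_2(D/\rho)\rfloor+1$ and $J_1=I$. Let $J_{k+1}$ be the favored half of $J_k$. The comparator is the midpoint of $J_{K+1}$.
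- *Moving scheme.* Take $K=\lfloor\bar P/\rho\rfloor+1$, and let all $J_k$ be one interval of length $\rho$. In phase $k$, the comparator is the midpoint of the favored half.

Then $K\ge\bar n/3$, and the path length is at most $\bar P$. Inside rounds contribute at most $\bar V/2$ to $V$ and at most $\rho^2\bar V/2$ to $W$. Each outside round contributes at least $\varepsilon\rho/4$ to the regret.

We stop the game if $N'$ outside rounds occur, and then choose the undetermined halves arbitrarily. Set $\varepsilon=A/N'$, where
$$\frac{A\rho}4=\rho\sqrt{\bar V\bar n}+KNGD.$$
Take $N'$ so large that $\varepsilon\le G$ and $N'\varepsilon^2\le\rho^2\bar V/(2D^2)$. All constraints of the theorem then hold.

If some sign sequence causes a stop, its regret is at least $A\rho/4-KNGD$, and we are done.

Otherwise every sign sequence completes all phases. The iterate in an inside round is determined by the earlier signs, so the learner's expected loss on these rounds is zero. In the nested scheme, the comparator is the midpoint of $I$ minus $\sum_k(d_k/4)\operatorname{sign}S_k$, and the $S_k$ are independent with mean zero. Hence in either scheme
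$$\mathbb ER(T)\ge\sum_k\frac{d_k}4\mathbb E|S_k|\ge\frac{\rho\sqrt{K\bar V}}{4\sqrt6}\ge\frac{\rho\sqrt{\bar V\bar n}}{17}.$$
Some sign sequence attains at least this value.

**(b)** Let $g_1,\dots,g_\tau$ be independent uniform signs, and let later gradients be zero. The learner's expected composite loss is nonnegative.

Put $K=\lfloor(P^2\tau/4)^{1/3}\rfloor\in[1,\tau]$ and $N=\lfloor\tau/K\rfloor\ge\tau/(2K)$. On each of the first $K$ blocks of $N$ rounds, use the comparator $-\operatorname{sign}(S)/\sqrt{3N}$, where $S$ is the gradient sum of the block. Use $0$ afterward.

The path length is at most $2K/\sqrt{3N}\le P$. The comparator's expected composite loss on a block is at most $-1/3+1/6$. Thus $\mathbb ER(T)\ge K/6\ge\tau^{1/3}P^{2/3}/20$. ∎

## B BLOCK PROXIMAL FUNCTIONS

Theorem 4.1 and its corollaries remain true when coordinates are replaced by Euclidean blocks. Let $I_i$ be a closed ball of diameter $D_i$ whose interior contains the projection of $\mathcal X$ on block $i$. Read absolute values as Euclidean norms, squares of vectors as squared norms, and products of two vectors as inner products. Clip gradients radially. Three steps need a comment.

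1. **The Hessian.** At distance $z$ from $c_t$, the Hessian of $\psi_t$ has radial eigenvalue $h_tr_t/(z+r_t)^2$. Its tangential eigenvalue $h_t/(z+r_t)$ is at least as large, so (6) still holds.
2. **The weights.** Inequality (16) follows from $\xi_j^2\le\gamma_j^2\|\hat g_t\|^2\|x_t-y_j\|^2$.
3. **The saddle point.** Equation (8) gives $m(\nu)\le\max_jm_j(\nu)\le\min_{y\in I}\langle\nu,y\rangle+O(1)$ as $\|\nu\|\to\infty$. So $m(\nu)-\langle\nu,x\rangle\to-\infty$ uniformly over the projection of $\mathcal X$, and (9) again reduces to a compact set.

With a single block, Corollary 4.2 gives regret
$$O\big(\tau^{1/3}P^{2/3}+P+\log(e\tau\log eT)\big)$$
for strongly convex losses. Here $P$ is the Euclidean path length, and the constants depend only on the Euclidean diameter, the gradient bound and the curvature.
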